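\documentclass[11pt]{article}
\usepackage[left=1.2in,top=1in,bottom=1in,right=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\Cb}{\bm{C}}
\newcommand{\Id}{\bm{I}}
\newcommand{\Pb}{\bm{P}}
\newcommand{\Rb}{\bm{R}}
\newcommand{\X}{\bm{X}}
\newcommand{\bSi}{\bm{\Sigma}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bt}{\bm{\beta}}
\newcommand{\bb}{\bm{b}}
\newcommand{\cb}{\bm{c}}
\newcommand{\rb}{\bm{r}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
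\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{When is Weighting Unique? Sharp Thresholds for the\\ In-context Landscape of Gated Linear Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One layer of Gated Linear Attention (GLA) can carry out a step of Weighted Preconditioned Gradient Descent (WPGD) on the examples in its prompt. For prompts drawn from correlated tasks, Li et al.\ (2025) proved that the best preconditioner and weights are unique up to scaling, provided that the spectral gaps of the feature covariance and of the task correlation matrix have a small product. We replace this hypothesis by a necessary and sufficient one. For any covariance and noise level, a scalar inequality decides whether uniqueness holds for all task correlations with spectrum in a given interval. The same inequality decides whether all local minima are global. From it we derive an exact dimension threshold: the gap hypothesis can be deleted altogether if and only if $d\le 5+4\eta$, where $\eta$ is the fraction of the label variance due to signal. Without noise, this reads $d\le9$. In every dimension, we prove uniqueness for all task correlations when the covariance spectrum decays quadratically, which is the sharp exponent, and for all covariances when the tasks drift autoregressively. Finally, a single change of task can create a local minimum of GLA that explains almost none of the label variance, although ungated linear attention can explain almost all of it.
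\end{abstract}

\section{Introduction}

Linear attention \citep{katharopoulos2020} summarizes a sequence in a state of fixed size, so the cost of generating a token does not grow with the context. Recent architectures such as Mamba \citep{gu2023} and the GLA Transformer \citep{yang2023} add a gate that decides how much of this state to keep. With queries, keys and values $(\bm q_i,\bm k_i,\vb_i)$ and scalar gates $g_i\in[0,1]$, the recurrence is
\begin{equation}\tag{GLA}\label{eq:gla}
\bm S_i=g_i\bm S_{i-1}+\vb_i\bm k_i^\top,\qquad \bm o_i=\bm S_i\bm q_i,\qquad \bm S_0=\zero .
\end{equation}

\citet{li2025} studied this mechanism through in-context learning (ICL). Given demonstrations $\X\in\R^{n\times d}$, $\y\in\R^n$ and a query $\x$ with label $y$, they showed that \eqref{eq:gla} can output one step of \emph{Weighted Preconditioned Gradient Descent} (WPGD). The attention weights supply a preconditioner $\Pb\in\R^{d\times d}$ and the gates supply sample weights $\bom\in\R^n$. Learning the best such algorithm means minimizing the nonconvex risk
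\begin{equation}\label{eq:risk}
\Lc(\Pb,\bom)=\E\Big[\big(y-\x^\top\Pb\X^\top(\bom\odot\y)\big)^2\Big].
\end{equation}
Their main result \citep[Theorem 4]{li2025} concerns features with covariance $\bSi$ and tasks with correlation matrix $\Rb$. It says that the minimizer is unique up to scaling if
\begin{equation}\label{eq:old}
\Delta_{\bSi}\cdot\Delta_{\Rb}<M+s_{\min}.
\end{equation}
Here $\Delta$ is the difference between the largest and smallest nonzero eigenvalues, $M=\E[y^2]$, and $s_{\min}$ is the smallest eigenvalue of $\bSi$.

Condition \eqref{eq:old} is restrictive for long prompts, because $\Delta_{\Rb}$ can grow linearly with $n$. For two independent tasks with $n_1$ and $n_2$ demonstrations, $\Delta_{\Rb}=|n_1-n_2|$. The condition then fails for every anisotropic $\bSi$ once the lengths differ enough. \citet[Remark 2]{li2025} note that their condition is only sufficient, and their work leaves open whether uniqueness can fail at all. We therefore ask:
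\begin{quote}
\begin{center}
\textit{Exactly when is the optimal WPGD algorithm unique?\\ How bad can the landscape be otherwise?}
\end{center}
\end{quote}

\noindent\textbf{Contributions:} We answer both questions in the data model of \citet{li2025}.
\begin{enumerate}[label=$\diamond$]
\item \textbf{An exact criterion (\S\ref{sec:wpgd}):} For any $\bSi$, any noise level and any interval containing the nonzero spectrum of $\Rb$, we give a necessary and sufficient condition for uniqueness over all such task models (Theorem~\ref{thm:main}). It yields a weaker gap condition than \eqref{eq:old}, with an optimal constant (Corollary~\ref{cor:gap}). With no condition at all, the global minimizer is unique for almost every correlation between context and query (Theorem~\ref{thm:stat}).
\item \textbf{Uniqueness at every context length (\S\ref{sec:drop}):} Let $\eta=\tr(\bSi)/M$. Uniqueness holds for all covariances and all task correlations if and only if
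\[
d\le 5+4\eta
\]
(Theorem~\ref{thm:dim}). In arbitrary dimension it holds under quadratic spectral decay (Theorem~\ref{thm:decay}) and under autoregressive drift of the tasks (Theorem~\ref{thm:drift}). The product $\Delta_{\bSi}\Delta_{\Rb}/M$ is unbounded in each of these three settings.
\item \textbf{Consequences for one-layer GLA (\S\ref{sec:gla}):} Under autoregressive drift, scalar gating attains the WPGD optimum. For a prompt with one change of task, it can have a local minimum with risk close to $M$, while ungated attention achieves risk close to $0$ (Theorem~\ref{thm:bad}).
\end{enumerate}

\section{Problem setup}\label{sec:setup}

\emph{Notations.} We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector and $\odot$ for the entrywise product. The covariance $\bSi$ has eigenvalues $s_{\max}=s_1\ge\dots\ge s_d=s_{\min}>0$. The extreme \emph{nonzero} eigenvalues of $\Rb$ are $\lambda_{\min}$ and $\lambda_{\max}$. We set $\Delta_{\bSi}=s_{\max}-s_{\min}$ and $\Delta_{\Rb}=\lambda_{\max}-\lambda_{\min}$.

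\paragraph*{Multitask prompts.} The following is the model of \citet[Definitions 1 and 2]{li2025}.

\begin{definition}[Task model and data]\label{def:data}
A task model is a pair $\Rb\in\R^{n\times n}$, $\rb\in\R^n\setminus\{\zero\}$, for some $n\geq1$, such that
\[
\Cb=\begin{bmatrix}\Rb&\rb\\ \rb^\top&1\end{bmatrix}
\]
is positive semidefinite with unit diagonal. The tasks $\bt_1,\dots,\bt_{n+1}\in\R^d$ are centered and jointly Gaussian with $\E[\bt_i\bt_j^\top]=C_{ij}\Id$. The labels are $y_i=\x_i^\top\bt_i+\xi_i$, where the $\x_i\sim\Nc(\zero,\bSi)$ and $\xi_i\sim\Nc(0,\sigma^2)$ are independent of each other and of the tasks. The first $n$ pairs form $(\X,\y)$, and the last is $(\x,y)$.
\end{definition}

For a correlation matrix $\Rb$, a Schur complement shows that the admissible $\rb$ are the nonzero vectors in $\operatorname{range}(\Rb)$ with $\rb^\top\Rb^\dagger\rb\le1$. The label variance and its signal fraction are
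\[
M=\tr(\bSi)+\sigma^2,\qquad \eta=\tr(\bSi)/M\in(0,1].
\]

\paragraph*{Benign landscapes.} The rescaling $(\Pb,\bom)\mapsto(c\Pb,\bom/c)$ with $c\ne0$ does not change the predictor, and uniqueness is always understood up to rescaling. A point is \emph{trivial} if $\Pb=\zero$ or $\bom=\zero$. It then predicts zero and has risk $M$. A local minimum is \emph{spurious} if it is not global.

\begin{definition}
The risk $\Lc$ is benign if it has exactly one nontrivial stationary point up to rescaling. The pair $(\bSi,\sigma)$ is universally benign if $\Lc$ is benign for every task model of every length $n$.
\end{definition}

\section{Optimization landscape of WPGD}\label{sec:wpgd}

\subsection{Stationary points and local minima}

Let $\alpha_i=1+M/s_i$. Let $\lambda_j$ be the eigenvalues of $\Rb$, and let $a_j$ be the coordinates of $\rb$ in a corresponding orthonormal eigenbasis. For $\mu\ge0$ and $\tau>0$, define
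\begin{equation}\label{eq:TH}
T(\mu)=\frac{\sum_i s_i\alpha_i(\alpha_i+\mu)^{-2}}{\sum_i s_i(\alpha_i+\mu)^{-2}},\qquad
H(\tau)=\frac{\sum_j a_j^2\lambda_j(\lambda_j+\tau)^{-2}}{\sum_j a_j^2(\lambda_j+\tau)^{-2}},\qquad F=H\circ T .
\end{equation}
The function $T$ depends only on $(\bSi,\sigma)$, and $H$ depends only on the task model. They reparameterize the functions $h_1,h_2$ of \citet{li2025} through $T(\mu)=1/h_2(1+\mu)$ and $H(\tau)=h_1(1/\tau)$. We also set
\begin{equation}\label{eq:curve}
\Pb_\mu=\big(\mu+T(\mu)\big)\big(M\Id+(1+\mu)\bSi\big)^{-1},\qquad \bom_\mu=\big(\Rb+T(\mu)\Id\big)^{-1}\rb .
\end{equation}

\begin{theorem}\label{thm:stat}
For data as in Definition~\ref{def:data}, the following hold.
\begin{enumerate}[label=\textnormal{\textbf{T\arabic*.}},wide,labelindent=0pt,itemsep=0pt]
\item $F$ has finitely many fixed points, all in $[\lambda_{\min},\lambda_{\max}]$. The map $\mu\mapsto(\Pb_\mu,\bom_\mu)$ is a bijection from these onto the nontrivial stationary points of $\Lc$ up to rescaling. The infimum of $\Lc$ is less than $M$ and is attained at one of them.
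\item Such a stationary point is a local minimum if and only if $F(\mu)-\mu$ changes sign from positive to negative at the fixed point. At every trivial stationary point, the Hessian has a negative eigenvalue.
\item Fix $\bSi$, $\sigma$ and $\Rb$. For Lebesgue-almost every admissible $\rb\in\operatorname{range}(\Rb)$, the global minimizer is unique.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:stat}. The fixed-point description in \textbf{T1} is due to \citet[Theorem 3]{li2025}, and we rederive it to fix the scale.\footnote{The preconditioner displayed in that theorem has two additional factors $\bSi^{-1/2}$. Formula \eqref{eq:curve} agrees with the first-order condition in its proof.} By \textbf{T1} and \textbf{T2}, a benign risk has a unique global minimizer, and all its other stationary points are strict saddles.

\subsection{A necessary and sufficient condition for uniqueness}

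For $0<\ell<L$ with $L>1$, let $\Tc[\ell,L]$ be the class of task models, of any length, with $\ell\le\lambda_{\min}\le\lambda_{\max}\le L$. Requiring $L>1$ loses nothing, since $\lambda_{\max}\le1$ forces $\Rb=\Id$. Let $\Tc_{\rm all}$ be the class of all task models.

\begin{theorem}[Exact Uniqueness Criterion]\label{thm:main}
Fix $\bSi$ and $\sigma$, and let $\Tc=\Tc[\ell,L]$. The following are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)},itemsep=0pt]
\item For every task model in $\Tc$, the global minimizer of $\Lc$ is unique.
\item For every task model in $\Tc$, $\Lc$ has no spurious local minimum.
\item For every task model in $\Tc$, $\Lc$ is benign.
\item For all $\mu\in(\ell,L)$,
\begin{equation}\label{eq:crit}
2(\mu-\ell)(L-\mu)\,T'(\mu)\le\big(T(\mu)+\ell\big)\big(T(\mu)+L\big).
\end{equation}
\end{enumerate}
The same equivalence holds for $\Tc=\Tc_{\rm all}$ when \textnormal{(d)} is replaced by
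\begin{equation}\label{eq:critall}
2\mu T'(\mu)\le T(\mu)\quad\text{for all }\mu>0 .
\end{equation}
Thus $(\bSi,\sigma)$ is universally benign if and only if $T(\mu)/\sqrt\mu$ is nonincreasing.
\end{theorem}

\textit{Proof sketch.} Condition \eqref{eq:crit} says that
\begin{equation}\label{eq:Theta}
\Theta(\mu)=\frac{\mu-\ell}{L-\mu}\left(\frac{L+T(\mu)}{\ell+T(\mu)}\right)^2
\end{equation}
is increasing. For any task model in the class, the equation $F(\mu)=\mu$ equates $\Theta(\mu)$ with a nonincreasing function of $\mu$, so it has one solution. For the converse, take $\rb$ in the span of eigenvectors of $\Rb$ with eigenvalues $\ell$ and $L$. The equation becomes $\Theta(\mu)=\theta$, where we are free to choose $\theta>0$. As $\theta$ grows, the optimal $\mu$ travels from $\ell$ to $L$. It never visits a point where $\Theta'<0$, so it must jump over any such point. There are two global minimizers at the jump, and a spurious local minimum just after it. Appendix~\ref{app:main} has the full argument.\hfill$\square$

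\begin{enumerate}[label=\textbf{Remark \arabic*.},wide,labelindent=0pt,itemsep=0pt]
\item Every sufficient condition for uniqueness that depends only on $(\bSi,\sigma)$ and on bounds for the nonzero spectrum of $\Rb$ implies \eqref{eq:crit}. For integers $\ell$ and $L$, the worst case is a prompt with two independent tasks, having $\ell$ and $L$ demonstrations.
\item The map $F$ is bounded and nondecreasing (Lemma~\ref{lem:ray}). When $\Lc$ is benign, the iteration $\mu\leftarrow F(\mu)$ therefore converges monotonically to the optimal $\mu$ from every $\mu\ge0$. It need not be a contraction for this.
\end{enumerate}

Keeping only the extreme eigenvalues of $\bSi$ gives a direct comparison with \eqref{eq:old}.

\begin{corollary}[Sharp Gap Condition]\label{cor:gap}
The risk is benign whenever
\begin{equation}\label{eq:gap}
\Delta_{\bSi}\cdot\Delta_{\Rb}\le 8\,\big(M+(1+\lambda_{\max})s_{\min}\big)\left(1+\frac{(1+\lambda_{\min})s_{\max}}{M}\right).
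\end{equation}
If $8$ is replaced by any larger constant, the condition no longer implies uniqueness of the global minimizer.
\end{corollary}

The right side of \eqref{eq:gap} is more than eight times that of \eqref{eq:old}, and it grows with $\lambda_{\max}$. For example, it covers all task models as soon as $s_{\max}\le9s_{\min}$. The proof is in Appendix~\ref{app:gap}.

\section{When can the gap condition be dropped?}\label{sec:drop}

Theorem~\ref{thm:main} uses the whole spectrum of $\bSi$, so it also applies to arbitrarily ill-conditioned features. We now give three settings in which neither a gap nor a condition number has to be bounded. The proofs are in Appendix~\ref{app:drop}.

\subsection{The dimension threshold}

\begin{theorem}[Dimension Threshold]\label{thm:dim}
Fix $d\ge1$ and $\eta\in(0,1]$.
\begin{enumerate}[label=\textnormal{\textbf{T\arabic*.}},wide,labelindent=0pt,itemsep=0pt]
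\item If $d\le5+4\eta$, then every $(\bSi,\sigma)$ in dimension $d$ with signal fraction $\eta$ is universally benign.
\item If $d>5+4\eta$, then some $(\bSi,\sigma)$ in dimension $d$ with signal fraction $\eta$ admits a task model with at least two global minimizers, and a task model with a spurious local minimum.
\end{enumerate}
\end{theorem}

Uniqueness is therefore unconditional for $d\le5$, and for $d\le9$ when the labels are noiseless. From $d=10$ on, it can fail at every signal fraction. The extremal covariances have one dominant eigenvalue and $d-1$ small equal ones.

\subsection{Decaying spectra}

The extremal example suggests that the obstruction comes from many weak directions of comparable variance. Spectral decay removes it in every dimension.

\begin{theorem}[Spectral Decay]\label{thm:decay}
The following hold.
\begin{enumerate}[label=\textnormal{\textbf{T\arabic*.}},wide,labelindent=0pt,itemsep=0pt]
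\item If $(i^2s_i)_{i=1}^d$ is nonincreasing, then $(\bSi,0)$ is universally benign.
\item If $(i^2s_{i+1})_{i=1}^{d-1}$ is nonincreasing, then $(\bSi,\sigma)$ is universally benign for every $\sigma$.
\item Fix $\sigma\geq0$ and $1<\kappa<2$, and let $s_i=i^{-\kappa}$. For all large $d$, $(\bSi,\sigma)$ is not universally benign.
\end{enumerate}
In particular, a noiseless power law $s_i=i^{-\kappa}$ with $\kappa>1$ is universally benign in all dimensions if and only if $\kappa\ge2$.
\end{theorem}

\subsection{Drifting tasks}

We can instead restrict the tasks and leave the features arbitrary. Consider the Gauss--Markov drift
\begin{equation}\label{eq:drift}
\bt_{j+1}=\rho_j\bt_j+\sqrt{1-\rho_j^2}\;\bm e_j,\qquad j\in[n],
\end{equation}
where $\bt_1,\bm e_1,\dots,\bm e_n$ are independent $\Nc(\zero,\Id)$ vectors.

\begin{theorem}[Autoregressive Drift]\label{thm:drift}
Suppose that the tasks follow \eqref{eq:drift} with $0<\rho_1\le\dots\le\rho_n\le1$. Then $\Lc$ is benign for every $n$, $d$, $\bSi$ and $\sigma$. This includes the stationary model $C_{ij}=\rho^{|i-j|}$ for every $\rho\in(0,1]$.
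\end{theorem}

\textit{Proof sketch.} Every covariance satisfies $\mu T'/T<2$. We show by induction along the Kalman recursion that these task models satisfy $\tau H'/H\le1/2$. Hence $F(\mu)/\mu$ is strictly decreasing.\hfill$\square$

\section{Optimization landscape of GLA}\label{sec:gla}

We use the weight construction of \citet[Theorem 1]{li2025}. In \eqref{eq:gla}, let $\bm q_i=\Pb_q^\top\x_i$ and $\bm k_i=\Pb_k^\top\x_i$, and take the scalar value $y_i$ for a demonstration and $0$ for the query. Unrolling the recurrence shows that the last output is the WPGD prediction with
\begin{equation}\label{eq:map}
\Pb=\Pb_q\Pb_k^\top,\qquad \omega_i=g_{i+1}\cdots g_{n+1}.
\end{equation}
As in their analysis of prompts with delimiters, the gates here do not depend on the random data. We treat $\Pb_q,\Pb_k\in\R^{d\times d}$ and $g_2,\dots,g_{n+1}\in[0,1]$ as free parameters, and write $\Lc_{\tt GLA}$ for the risk \eqref{eq:risk} as a function of them.

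\begin{corollary}\label{cor:gla}
In the setting of Theorem~\ref{thm:drift}, $\min\Lc_{\tt GLA}=\min\Lc$. All global minimizers of $\Lc_{\tt GLA}$ have the same gates $g_2,\dots,g_n$, and these satisfy $0<g_{j+1}\le\rho_j$.
\end{corollary}

The conclusion of Theorem~\ref{thm:drift} can fail badly when the task changes abruptly near the end of the prompt.

\begin{theorem}[Arbitrarily Poor Local Minima]\label{thm:bad}
Let $0<\eps<1/4$, $d\ge25\eps^{-9}$ and $\sigma=0$. Let $s_1=\eps$ and $s_2=\dots=s_d=(1-\eps)/(d-1)$, so that $M=1$. The prompt consists of $N$ demonstrations of an old task followed by one demonstration of the query task, and the two tasks have correlation $\sqrt{1-\eps}$.
\begin{enumerate}[label=\textnormal{\textbf{T\arabic*.}},wide,labelindent=0pt,itemsep=0pt]
\item For every $N\geq1$, both $\Lc$ and $\Lc_{\tt GLA}$ have a local minimum with risk at least $1-2\eps$.
\item For all large $N$, ungated linear attention achieves $\min_{\Pb}\Lc(\Pb,\one)\le2\eps$.
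\end{enumerate}
\end{theorem}

At this local minimum the gate discounts the old demonstrations heavily. The weighted gradient is then too noisy for the weak directions of $\bSi$ to be learned, so the preconditioner all but ignores them. For the one strong direction that remains, heavy discounting is the best response. Both proofs are in Appendix~\ref{app:gla}.

\section{Related work}

\paragraph*{Theory of in-context learning.} \citet{vonoswald2023} constructed linear attention layers that take gradient steps on their prompt. \citet{ahn2023}, \citet{mahankali2023} and \citet{zhang2024} showed that, with one task per prompt, the optimal layer takes a preconditioned step. The sample weights are fixed in these models, so the risk \eqref{eq:risk} is a convex quadratic in $\Pb$. \citet{li2024} connected the H3 architecture to sample weighting, again with a shared task.

\paragraph*{Gating and non-stationary prompts.} The closest work is \citet{li2025}. The data model, the risk formula and the reduction to a scalar fixed point are theirs. They prove uniqueness by showing that \eqref{eq:old} makes the fixed-point map a contraction. Our proof compares an arbitrary task model with an extremal family that uses two eigenvalues, which is why it also gives necessity. \citet{qin2026} analyze GLA with a single global forgetting factor under drifting tasks. Theorem~\ref{thm:drift} concerns the joint landscape of the preconditioner and all $n$ weights. We know of no earlier weakening of \eqref{eq:old}, and no earlier example of non-uniqueness for \eqref{eq:risk} in this model.

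\paragraph*{Low-rank and rational approximation.} Lemma~\ref{lem:risk} identifies \eqref{eq:risk} with rank-one approximation, in the energy norm, of the solution of a symmetric Sylvester equation. \citet{benner2014} relate such problems to rational interpolation. In the neighboring problem of $H^2$ rational approximation of Stieltjes functions, \citet{baratchart1993} proved uniqueness under a restriction on the support of the measure, and \citet{baratchart1999} gave examples of non-uniqueness. Corollary~\ref{cor:gap} is a support restriction of this kind, and the ratio in its proof is the contraction coefficient of \citet{birkhoff1957}. Theorems~\ref{thm:dim} and~\ref{thm:decay} rest on a property specific to ICL: the same numbers $s_i$ determine both the masses and the locations $\alpha_i$ in \eqref{eq:TH}.

\section{Discussion}

Theorem~\ref{thm:main} determines which covariances and noise levels guarantee a unique WPGD predictor over a spectral class of task models. Its necessity refers to the class: a particular task model can be benign when \eqref{eq:crit} fails, as Theorem~\ref{thm:drift} shows. For a particular instance, Theorem~\ref{thm:stat} reduces the question to the roots of one rational function. Our results concern the population risk, Gaussian data and the parameterization \eqref{eq:map}.

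We leave the following questions open:
\begin{enumerate}[itemsep=0pt]
\item Which task models are benign for all covariances? The proof of Theorem~\ref{thm:drift} gives the sufficient condition $2\tau H'\le H$.
\item How likely is training from a random initialization to reach the local minimum of Theorem~\ref{thm:bad}?
\item Does that local minimum survive with several heads, or with gates that depend on the data?
\end{enumerate}

\appendix

\section{Optimization landscape of WPGD}

We begin with three lemmas. Identify $\R^{d\times d}$, with the Frobenius inner product, with $\R^{d^2}$. Let $\ub$ and $\bb$ be the vectors that represent $\bSi^{1/2}\Pb\bSi$ and $\bSi^{1/2}$, and let $\A$ represent right multiplication by $\Id+M\bSi^{-1}$. The map $\Pb\mapsto\ub$ is a linear bijection, so we may use $(\ub,\bom)$ as variables.

The matrix $\A$ is symmetric with eigenvalues $\alpha_i\ge2$. The rank-one projectors onto an orthonormal eigenbasis of $\bSi$ are orthonormal eigenvectors of $\A$, and $\bb$ is their combination with coefficients $\sqrt{s_i}$. Put
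\begin{equation}\label{eq:fk}
f(\mu)=\bb^\top(\A+\mu\Id)^{-1}\bb=\sum_i\frac{s_i}{\alpha_i+\mu},\qquad k(\tau)=\rb^\top(\Rb+\tau\Id)^{-1}\rb .
\end{equation}

\begin{lemma}[Risk formula; \citealp{li2025}]\label{lem:risk}
We have
\begin{equation}\label{eq:quartic}
\Lc=M-2(\bb^\top\ub)(\rb^\top\bom)+(\ub^\top\A\ub)\|\bom\|^2+\|\ub\|^2\,\bom^\top\Rb\bom .
\end{equation}
\end{lemma}

\begin{proof}
Let $\vb=\sum_{i\le n}\omega_iy_i\x_i$. Gaussian fourth moments give $\E[y_i^2\x_i\x_i^\top]=M\bSi+2\bSi^2$. For $i\ne j$, independence gives $\E[y_iy_j\x_i\x_j^\top]=R_{ij}\bSi^2$. Hence
\[
\E[\vb\vb^\top]=M\|\bom\|^2\bSi+(\|\bom\|^2+\bom^\top\Rb\bom)\bSi^2 .
\]
Also $\E[y^2]=M$, $\E[y\,\x^\top\Pb\vb]=(\rb^\top\bom)\tr(\bSi\Pb\bSi)$ and $\E[(\x^\top\Pb\vb)^2]=\tr(\Pb^\top\bSi\Pb\,\E[\vb\vb^\top])$. Now substitute $\bb^\top\ub=\tr(\bSi\Pb\bSi)$, $\|\ub\|^2=\tr(\Pb^\top\bSi\Pb\bSi^2)$ and $\ub^\top\A\ub=\|\ub\|^2+M\tr(\Pb^\top\bSi\Pb\bSi)$.
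\end{proof}

For nonzero vectors, write $\hat\mu(\bom)=\bom^\top\Rb\bom/\|\bom\|^2$ and $\hat\tau(\ub)=\ub^\top\A\ub/\|\ub\|^2$. If one of $\ub,\bom$ is fixed and nonzero, \eqref{eq:quartic} is a strictly convex quadratic in the other. Its minimizer and minimum are
\begin{align}
\ub&=\frac{\rb^\top\bom}{\|\bom\|^2}\big(\A+\hat\mu(\bom)\Id\big)^{-1}\bb, &\min_{\ub}\Lc&=M-\frac{(\rb^\top\bom)^2}{\|\bom\|^2}f(\hat\mu(\bom)),\label{eq:bestu}\\
\bom&=\frac{\bb^\top\ub}{\|\ub\|^2}\big(\Rb+\hat\tau(\ub)\Id\big)^{-1}\rb, &\min_{\bom}\Lc&=M-\frac{(\bb^\top\ub)^2}{\|\ub\|^2}k(\hat\tau(\ub)).\label{eq:bestw}
\end{align}

The next lemma applies to $(\B,\cb)=(\A,\bb)$, where $(\varphi,\varrho)=(f,T)$. It also applies to $(\B,\cb)=(\Rb,\rb)$, where $(\varphi,\varrho)=(k,H)$.

\begin{lemma}\label{lem:ray}
Let $\B\succeq0$ have its nonzero eigenvalues in $[\ell,L]$, where $\ell>0$, and let $\zero\ne\cb\in\operatorname{range}(\B)$. For $t>0$ put $\vb_t=(\B+t\Id)^{-1}\cb$, $\varphi(t)=\cb^\top\vb_t$ and $\varrho(t)=\vb_t^\top\B\vb_t/\|\vb_t\|^2$. Then
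\begin{equation}\label{eq:logder}
\varphi=(t+\varrho)\|\vb_t\|^2,\qquad \varphi'/\varphi=-1/(t+\varrho).
\end{equation}
If $\cb$ is an eigenvector of $\B$, then $\varrho$ is constant and equal to its eigenvalue. Otherwise $\ell<\varrho<L$, $\varrho'>0$, and
\[
\psi(t)=\frac{\varrho(t)-\ell}{L-\varrho(t)}\left(\frac{L+t}{\ell+t}\right)^2
\]
is nonincreasing. Equivalently,
\begin{equation}\label{eq:slope}
\varrho'\le\frac{2(\varrho-\ell)(L-\varrho)}{(t+\ell)(t+L)} .
\end{equation}
\end{lemma}

\begin{proof}
The identities \eqref{eq:logder} follow from $\cb=(\B+t\Id)\vb_t$ and $\varphi'=-\|\vb_t\|^2$. Let $c_j$ be the nonzero coordinates of $\cb$ in an orthonormal eigenbasis, and let $\nu_j\in[\ell,L]$ be the eigenvalues. Then $\varrho(t)$ is the mean of $\nu_j$ under weights proportional to $c_j^2(\nu_j+t)^{-2}$. Differentiating gives $\varrho'=-2\operatorname{Cov}(\nu,(\nu+t)^{-1})$ under these weights. This is positive unless all $\nu_j$ coincide. Finally,
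\[
\psi(t)=\frac{\sum_jc_j^2(\nu_j-\ell)\big(\frac{L+t}{\nu_j+t}\big)^2}{\sum_jc_j^2(L-\nu_j)\big(\frac{\ell+t}{\nu_j+t}\big)^2}.
\]
The numerator is nonincreasing and the denominator is nondecreasing. Rearranging $(\log\psi)'\le0$ gives \eqref{eq:slope}.
\end{proof}

\begin{lemma}\label{lem:S}
For $\mu>0$ let $w_i=s_i/M$, $p_i=\mu/(\mu+\alpha_i)$ and $\bar p=\sum_iw_ip_i^3/\sum_iw_ip_i^2$. Then
\begin{equation}\label{eq:elast}
T=\frac{\sum_i(1+w_i)p_i^2}{\sum_iw_ip_i^2},\qquad
\frac{\mu T'}{T}=2\left(\bar p-\frac{\sum_i(1+w_i)p_i^3}{\sum_i(1+w_i)p_i^2}\right)<2 .
\end{equation}
Moreover, $2\mu T'(\mu)\le T(\mu)$ if and only if
\begin{equation}\label{eq:S}
S(\mu):=\sum_{i=1}^dp_i^2\,(4\bar p-4p_i-1-w_i)\le0 .
\end{equation}
\end{lemma}

\begin{proof}
The first identity uses $w_i\alpha_i=1+w_i$. The second follows from $\mu p_i'=p_i(1-p_i)$, and the bound follows from $0<p_i<1$. Thus $2\mu T'\le T$ means $\sum_i(1+w_i)p_i^2(4\bar p-4p_i-1)\le0$. This sum equals $S(\mu)$, because $\sum_iw_ip_i^2(\bar p-p_i)=0$.
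\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

\begin{proof}
\textbf{T1.} The function $F$ is rational and takes values in $[\lambda_{\min},\lambda_{\max}]$ on $[0,\infty)$. So it is not the identity, and it has finitely many fixed points, all in that interval.

The matrix $\Pb_\mu$ corresponds to $\ub_\mu=(\mu+T(\mu))(\A+\mu\Id)^{-1}\bb$. By \eqref{eq:logder}, for every $\mu>0$,
\begin{equation}\label{eq:oncurve}
\hat\tau(\ub_\mu)=T(\mu),\qquad \frac{\bb^\top\ub_\mu}{\|\ub_\mu\|^2}=1,\qquad \hat\mu(\bom_\mu)=F(\mu),\qquad \frac{\rb^\top\bom_\mu}{\|\bom_\mu\|^2}=F(\mu)+T(\mu).
\end{equation}
A nontrivial point is stationary exactly when it satisfies the left equations in \eqref{eq:bestu} and \eqref{eq:bestw}. By \eqref{eq:oncurve}, the pair $(\ub_\mu,\bom_\mu)$ always satisfies \eqref{eq:bestw}, and it satisfies \eqref{eq:bestu} when $F(\mu)=\mu$.

Conversely, take a nontrivial stationary point and let $\mu=\hat\mu(\bom)$. By \eqref{eq:bestw}, $\bom\in\operatorname{range}(\Rb)$, so $\mu>0$. By \eqref{eq:bestu}, we can rescale so that $\ub=\ub_\mu$. Then \eqref{eq:bestw} gives $\bom=\bom_\mu$, and hence $\mu=F(\mu)$. Since $\hat\mu$ is invariant under rescaling, the correspondence is a bijection.

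The minimum in \eqref{eq:bestw} is a continuous, scale-invariant function of $\ub\ne\zero$, and it is less than $M$ at $\ub=\bb$. By compactness of the sphere, $\Lc$ attains its infimum, necessarily at a nontrivial stationary point.

\textbf{T2.} By \eqref{eq:bestw} and \eqref{eq:logder}, the risk along the curve \eqref{eq:curve} is $M-G(\mu)$, where
\begin{equation}\label{eq:G}
G(\mu)=\big(\mu+T(\mu)\big)\,f(\mu)\,k(T(\mu)).
\end{equation}
Applying \eqref{eq:logder} to both $f$ and $k$ gives
\begin{equation}\label{eq:Gprime}
\frac{G'}{G}=\frac{1+T'}{\mu+T}-\frac1{\mu+T}-\frac{T'}{F+T}=\frac{T'\,(F-\mu)}{(\mu+T)(F+T)} .
\end{equation}
If $\bSi$ is a multiple of $\Id$, then $F$ is constant. Its only fixed point has the stated sign change and gives the global minimum. Assume from now on that $\bSi$ is not a multiple of $\Id$, so that $T'>0$. By \eqref{eq:Gprime}, the stated sign change at a fixed point $\mu^\star$ is equivalent to $\mu^\star$ being a local maximum of $G$. This is necessary for a local minimum of $\Lc$, since the curve is continuous.

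For sufficiency, take $\ub$ near $\ub_{\mu^\star}$. Since $T'>0$, we have $\hat\tau(\ub)=T(\mu)$ for some $\mu$ near $\mu^\star$. By Cauchy--Schwarz,
\[
(\bb^\top\ub)^2\le f(\mu)\,\ub^\top(\A+\mu\Id)\ub=f(\mu)\big(\mu+T(\mu)\big)\|\ub\|^2 .
\]
Then \eqref{eq:bestw} gives $\Lc(\ub,\bom)\ge M-G(\mu)\ge M-G(\mu^\star)$ for every $\bom$.

At a stationary point with $\ub=\zero$ we have $\rb^\top\bom=0$. Along the line $t\mapsto(t\delta\bb,\bom+t\rb)$, the coefficient of $t^2$ in \eqref{eq:quartic} is $-2\delta\|\bb\|^2\|\rb\|^2+O(\delta^2)$. This is negative for small $\delta>0$. If instead $\bom=\zero$, then $\bb^\top\ub=0$, and the same computation applies to $t\mapsto(\ub+t\bb,t\delta\rb)$.

\textbf{T3.} Using \eqref{eq:quartic}, define $\Gamma(\rb)=\sup_{\ub,\bom}(M-\Lc)$ for all $\rb\in\operatorname{range}(\Rb)$. This is finite by \eqref{eq:bestw}, and convex as a supremum of affine functions. It is therefore differentiable almost everywhere. For admissible $\rb$, each global minimizer $(\ub,\bom)$ provides the nonzero subgradient $2(\bb^\top\ub)\bom\in\operatorname{range}(\Rb)$. At a point of differentiability, all global minimizers thus have parallel $\bom$, and hence the same $\hat\mu(\bom)$. By \textbf{T1} they agree up to rescaling.
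\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Theorem~\ref{thm:stat} shows that (c) implies (a) and (b). We prove that (d) implies (c), and that both (a) and (b) fail if (d) fails. The function $\Theta$ in \eqref{eq:Theta} is positive and rational on $(\ell,L)$, with limit $0$ at $\ell$ and $\infty$ at $L$. Since
\[
\frac{\Theta'}{\Theta}=(L-\ell)\left(\frac1{(\mu-\ell)(L-\mu)}-\frac{2T'}{(T+\ell)(T+L)}\right),
\]
condition (d) is equivalent to $\Theta'\ge0$.

\paragraph*{Step 1: (d) implies (c).} Under (d), $\Theta$ is strictly increasing, because it is rational and nonconstant. If $\rb$ is an eigenvector of $\Rb$, then $F$ is constant and has one fixed point. Otherwise, apply Lemma~\ref{lem:ray} to $(\Rb,\rb)$. Every fixed point lies in $(\ell,L)$ and satisfies $\Theta(\mu)=\psi(T(\mu))$. The right side is nonincreasing in $\mu$, so there is at most one fixed point. Theorem~\ref{thm:stat} now gives (c).

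\paragraph*{Step 2: An extremal family.} We first construct a correlation matrix $\Rb$ whose nonzero eigenvalues lie in $[\ell,L]$ and include both endpoints. For large $m$ there is $\lambda\in(\max\{1,\ell\},L)$ such that $n=\ell+L+m\lambda$ is an integer. Then $n\ge m+2$. Consider the list consisting of $\ell$, $L$, $m$ copies of $\lambda$, and $n-m-2$ zeros. It has $n$ entries with sum $n$, so it majorizes $\one$.

The theorem of \citet{horn1954} states that a real symmetric matrix with a prescribed spectrum and diagonal exists whenever the spectrum majorizes the diagonal. This provides $\Rb$. (If $\ell$ and $L$ are integers, two diagonal blocks of ones, of sizes $\ell$ and $L$, also work.)

Let $\vb_\ell,\vb_L$ be unit eigenvectors for $\ell$ and $L$. For $\theta>0$ set
\[
\rb_\theta=\sqrt{\frac{\ell}{1+\theta}}\,\big(\vb_\ell+\sqrt\theta\,\vb_L\big).
\]
Then $\rb_\theta^\top\Rb^\dagger\rb_\theta\le1$, so $(\Rb,\rb_\theta)\in\Tc[\ell,L]$. For this model, \eqref{eq:TH} gives
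\[
\frac{F(\mu)-\ell}{L-F(\mu)}=\theta\left(\frac{\ell+T(\mu)}{L+T(\mu)}\right)^2 .
\]
Hence $F(\mu)-\mu$ has the sign of $\theta-\Theta(\mu)$ on $(\ell,L)$.

\paragraph*{Step 3: Two global minimizers.} Suppose that $\Theta'(\mu_0)<0$ for some $\mu_0\in(\ell,L)$. Then $T$ is not constant, so $T'>0$. Let $G_\theta$ be the function \eqref{eq:G} for $(\Rb,\rb_\theta)$. By \eqref{eq:Gprime}, $G_\theta'$ has the sign of $\theta-\Theta$ on $(\ell,L)$. So the maximum of $G_\theta$ over $[\ell,L]$ is never attained at an endpoint. It is never attained at $\mu_0$ either: there $G_\theta'$ is nonzero or changes sign from negative to positive.

Consider the continuous function
\[
D(\theta)=\max_{[\ell,\mu_0]}G_\theta-\max_{[\mu_0,L]}G_\theta .
\]
If $0<\theta<\inf_{[\mu_0,L)}\Theta$, then $G_\theta'<0$ on $[\mu_0,L)$, so $D(\theta)>0$. If $\theta>\sup_{(\ell,\mu_0]}\Theta$, then $G'_\theta>0$ on $(\ell,\mu_0]$, so $D(\theta)<0$. Choose $\theta^\star$ with $D(\theta^\star)=0$. Then $G_{\theta^\star}$ attains its maximum over $[\ell,L]$ at two interior points $\mu_1<\mu_0<\mu_2$.

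Both points are fixed points of $F$, by \eqref{eq:Gprime}. By Theorem~\ref{thm:stat}, $\min\Lc=M-\max_{[\ell,L]}G_{\theta^\star}$, and the two points give global minimizers that are not rescalings of each other. Thus (a) fails.

\paragraph*{Step 4: A spurious local minimum.} The critical points of $G_{\theta^\star}$ are isolated. So there is a compact interval $J\subset(\ell,\mu_0)$ around $\mu_1$ at whose endpoints $G_{\theta^\star}<G_{\theta^\star}(\mu_1)$. For $\theta$ slightly larger than $\theta^\star$, the maximum of $G_\theta$ over $J$ is still attained at an interior point $\mu_1'$. By \eqref{eq:Gprime} and Theorem~\ref{thm:stat}, this point gives a local minimum of $\Lc$.

Only the factor $k$ in \eqref{eq:G} depends on $\theta$. Therefore
\[
\frac{G_\theta(\mu)}{G_{\theta^\star}(\mu)}=\frac{1+\theta^\star}{1+\theta}\cdot\frac{1+\theta v(\mu)}{1+\theta^\star v(\mu)},\qquad\text{where}\quad v(\mu)=\frac{\ell+T(\mu)}{L+T(\mu)} .
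\]
This ratio is strictly increasing in $\mu$. Since $\mu_1'<\mu_2$ and $G_{\theta^\star}(\mu_1')\le G_{\theta^\star}(\mu_2)$, we get $G_\theta(\mu_1')<G_\theta(\mu_2)$. The local minimum is spurious, so (b) fails.

\paragraph*{Step 5: All task models.} The class $\Tc_{\rm all}$ is the union of the classes $\Tc[\ell,L]$. It remains to check that \eqref{eq:critall} is equivalent to \eqref{eq:crit} holding for all $\ell$ and $L$. One direction follows from
\[
\frac{(\mu-\ell)(L-\mu)}{(T+\ell)(T+L)}\le\frac{\mu}{T}.
\]
The other follows by letting $\ell\to0$ and $L\to\infty$ with $\mu$ fixed.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gap}}\label{app:gap}

\begin{proof}
If either gap is zero, then $F$ is constant and the risk is benign. Otherwise let $\ell=\lambda_{\min}$ and $L=\lambda_{\max}>1$, and put
\[
U=(\alpha_1+L)(\alpha_d+\ell),\qquad V=(\alpha_1+\ell)(\alpha_d+L),\qquad U-V=(\alpha_d-\alpha_1)(L-\ell).
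\]
Write $T=(1-t)\alpha_1+t\alpha_d$ with $t\in(0,1)$. By Cauchy--Schwarz,
\begin{align*}
(T+\ell)(T+L)&=\big[(1-t)(\alpha_1+\ell)+t(\alpha_d+\ell)\big]\big[t(\alpha_d+L)+(1-t)(\alpha_1+L)\big]\\
&\ge t(1-t)\big(\sqrt U+\sqrt V\big)^2 .
\end{align*}
This gives the first inequality below. The second follows in the same way for $\mu\in(\ell,L)$:
\[
\frac{(T-\alpha_1)(\alpha_d-T)}{(T+\ell)(T+L)}\le\frac{(\alpha_d-\alpha_1)^2}{(\sqrt U+\sqrt V)^2},\qquad
\frac{(\mu-\ell)(L-\mu)}{(\mu+\alpha_1)(\mu+\alpha_d)}\le\frac{(L-\ell)^2}{(\sqrt U+\sqrt V)^2}.
\]
Apply \eqref{eq:slope} to $T$ with the interval $[\alpha_1,\alpha_d]$ and multiply the two bounds. We obtain
\[
\frac{2(\mu-\ell)(L-\mu)T'}{(T+\ell)(T+L)}\le4\left(\frac{\sqrt U-\sqrt V}{\sqrt U+\sqrt V}\right)^2 .
\]
The right side is at most $1$ exactly when $U-V\le8V$. After multiplication by $s_1s_d/M$, this inequality is \eqref{eq:gap}. Theorem~\ref{thm:main} gives the first claim.

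Now let $K>8$, and choose a rational $c$ with $3<c\le\sqrt{K+1}$. Let $\sigma=0$. Let $\bSi$ have eigenvalue $c^2$ with multiplicity $m$ and eigenvalue $1$ with multiplicity $c^3m$, where $m$ and $c^3m$ are integers. Since $\Delta_{\bSi}\le Ks_{\min}$, every task model satisfies \eqref{eq:gap} with $K$ in place of $8$.

Take $\mu=M/c$ and let $m\to\infty$. In Lemma~\ref{lem:S} we have $\max_iw_i\to0$, and the two values of $p_i$ tend to $c/(c+1)$ and $1/(c+1)$. Hence
\[
\frac{2\mu T'}{T}\longrightarrow4\left(\frac{c^2+1}{(c+1)^2}-\frac{2c}{(c+1)^2}\right)=4\left(\frac{c-1}{c+1}\right)^2>1 .
\]
So \eqref{eq:critall} fails for large $m$, and Theorem~\ref{thm:main} gives a task model with two global minimizers.
\end{proof}

\section{Dropping the gap condition}\label{app:drop}

In the next two proofs we fix $\mu>0$ and use the notation of Lemma~\ref{lem:S}. Put $p=p_1$ and $z_i=p_i/p\in(0,1]$. Then $\bar p\le p<1$, so
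\begin{equation}\label{eq:Sbound}
\frac{S(\mu)}{p^2}\le\sum_{i=1}^dz_i^2\big(4p(1-z_i)-1-w_i\big),\qquad\text{and}\qquad \frac{1-z_i}{z_i}=\frac{\alpha_i-\alpha_1}{\mu+\alpha_1}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:dim}}

\begin{proof}
\textbf{T1.} Since $\sum_iw_i=\eta$, the inequality in \eqref{eq:Sbound} reads
\[
\frac{S(\mu)}{p^2}\le-\eta+\sum_{i=1}^de_i,\qquad e_i:=z_i^2\big(4p(1-z_i)-1\big)+w_i(1-z_i^2).
\]
We have $e_1=-1$, and we claim that $e_i\le1/4$ for all $i$. Note that $w_i(\alpha_i-\alpha_1)\le1$ and $1/(\mu+\alpha_1)=(1-p)/\alpha_1\le(1-p)/2$. The identity in \eqref{eq:Sbound} therefore gives $w_i(1-z_i)\le z_i(1-p)/2$. With $z=z_i$, it follows that
\[
e_i\le z^2\big(4p(1-z)-1\big)+\frac{1-p}{2}\,z(1+z)=p\cdot z^2(3-4z)+(1-p)\cdot\frac{z(1-z)}2 .
\]
Here $z(1-z)/2\le1/8$, and $\frac14-z^2(3-4z)=\frac14(1-2z)^2(1+4z)\ge0$. This proves the claim. Thus
\[
\frac{S(\mu)}{p^2}\le\frac{d-1}4-1-\eta=\frac{d-5-4\eta}4\le0 .
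\]
Lemma~\ref{lem:S} and Theorem~\ref{thm:main} finish the proof.

\textbf{T2.} For large $m$, take $\sigma^2=1-\eta$, $s_1=\eta-(d-1)/m$ and $s_2=\dots=s_d=1/m$. Then $M=1$ and the signal fraction is $\eta$. Evaluate \eqref{eq:S} at $\mu=m$ and let $m\to\infty$. We have $p_1\to1$ and $w_1\to\eta$, while $p_i\to1/2$ and $w_i\to0$ for $i\ge2$. Hence $\bar p\to1$ and
\[
S(m)\longrightarrow-1-\eta+\frac{d-1}4>0 .
\]
So \eqref{eq:critall} fails for large $m$. By Theorem~\ref{thm:main}, statements (a) and (b) both fail for $\Tc_{\rm all}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:decay}}

\begin{proof}
\textbf{T1 and T2.} Write $z_i=1/(1+t_i^2)$ with $t_i\ge0$. By \eqref{eq:Sbound}, $t_i^2$ is a positive constant times $1/s_i-1/s_1$, and
\begin{equation}\label{eq:phi}
\frac{S(\mu)}{p^2}\le-w_1+\sum_{i=1}^dz_i^2(3-4z_i)=-w_1-1+\sum_{i=2}^d\phi(t_i),\qquad \phi(t):=\frac{3t^2-1}{(1+t^2)^3}.
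\end{equation}
We compare the sum with an integral. The function $\zeta(t)=(1+t^2)^{-2}$ is decreasing on $[0,\infty)$ and satisfies $(t\zeta(t))'=-\phi(t)$. Also $\phi''(t)=12(1-10t^2+5t^4)/(1+t^2)^5$. With $z=1/(1+t^2)$ this gives
\[
-t^2\phi''(t)=12\,z^2(1-z)\,(20z-16z^2-5)\le12\cdot\frac4{27}\cdot\frac54=\frac{20}9 .
\]
Apply the midpoint rule with its remainder to $x\mapsto\phi(hx)$ on $[j-\frac12,j+\frac12]$. For $h\ge0$ and $j\ge1$, it yields
\begin{equation}\label{eq:mid}
\phi(hj)\le(j-\tfrac12)\,\zeta\big(h(j-\tfrac12)\big)-(j+\tfrac12)\,\zeta\big(h(j+\tfrac12)\big)+\frac{5}{54\,(j-\frac12)^2}.
\end{equation}

Let $c=0$ for \textbf{T1} and $c=1$ for \textbf{T2}, and put $h_i=t_i/(i-c)$ for $i\ge2$. Then $h_i^2$ is proportional to
\[
\frac1{(i-c)^2s_i}-\frac1{(i-c)^2s_1},
\]
which is nondecreasing in $i$ by hypothesis. Sum \eqref{eq:mid} with $(h,j)=(h_i,i-c)$ over $2\le i\le d$. Since $\zeta$ is decreasing, the first term for $i+1$ and the second term for $i$ have a nonpositive sum. Therefore
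\[
\sum_{i=2}^d\phi(t_i)\le\frac32-c+\frac5{54}\sum_{j\ge2-c}\frac1{(j-\frac12)^2}\le\frac32-c+\frac5{54}(1+4c).
\]
The last step uses $\sum_{j\ge2}(j-\frac12)^{-2}\le\sum_{j\ge2}\frac1{j(j-1)}=1$.

For $c=1$, \eqref{eq:phi} gives $S/p^2\le-w_1-1/27<0$. For $c=0$, it gives $S/p^2\le16/27-w_1$. In that case $\sigma=0$ and $s_i\le s_1/i^2$, so $w_1\ge6/\pi^2>16/27$. In both cases Lemma~\ref{lem:S} and Theorem~\ref{thm:main} apply.

\textbf{T3.} Since $\kappa>1$, the number $M\ge1$ is bounded independently of $d$. By \eqref{eq:elast}, $T=1+M\sum_ip_i^2/\sum_is_ip_i^2$.

At $\mu=1$ we have $p_i/p_1=s_i(M+2)/(M+2s_i)\le3s_i$. Since $s_1=1$, this gives $T(1)\le1+9M\sum_is_i^2\le1+9M^2$. At $\mu=\alpha_d=1+Md^\kappa$, every $p_i$ lies in $[1/2,1)$, so $T(\alpha_d)\ge d/4$. If $T(\mu)/\sqrt\mu$ were nonincreasing, we would have
\[
d/4\le(1+9M^2)\sqrt{1+Md^\kappa}.
\]
This is false for large $d$, because $\kappa<2$.
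\end{proof}

\subsection{Proof of Theorem~\ref{thm:drift}}\label{app:drift}

\begin{proof}
It suffices to prove
\begin{equation}\label{eq:half}
2\tau H'(\tau)\le H(\tau)\quad\text{for all }\tau>0 .
\end{equation}
Indeed, \eqref{eq:half} and \eqref{eq:elast} give $\mu F'/F=(\tau H'/H)|_{\tau=T(\mu)}\cdot\mu T'/T<1$. Then $F(\mu)/\mu$ is strictly decreasing, $F$ has only one fixed point, and Theorem~\ref{thm:stat} applies.

\paragraph*{Step 1: A recursion for $k$.} Let $\beta_1,\dots,\beta_{n+1}$ be the scalar version of \eqref{eq:drift}. Let $Y_j$ be $\beta_j$ plus independent $\Nc(0,\tau)$ noise, and let $k_j(\tau)\in(0,1)$ be the variance of $\E[\beta_{j+1}\mid Y_1,\dots,Y_j]$. Gaussian conditioning shows that $k_n$ is the function $k$ in \eqref{eq:fk}. Conditioning on one observation at a time \citep{kalman1960} gives
\[
k_1=\frac{\rho_1^2}{1+\tau},\qquad k_{j+1}=\rho_{j+1}^2\left(k_j+\frac{(1-k_j)^2}{1-k_j+\tau}\right).
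\]
In terms of $m_j=1/k_j-1>0$, this is
\begin{equation}\label{eq:ric}
1+m_1=\frac{1+\tau}{\rho_1^2},\qquad 1+m_{j+1}=\frac{1+\tilde m_j}{\rho_{j+1}^2},\qquad\text{where}\quad\tilde m_j=\frac{\tau m_j}{\tau+m_j}.
\end{equation}
Since $\tilde m_1<\tau$ and $\rho_2\ge\rho_1$, we have $m_2\le m_1$. The map $m\mapsto\tau m/(\tau+m)$ is increasing and the $\rho_j$ are nondecreasing, so $m_{j+1}\le m_j$ for all $j$ by induction.

\paragraph*{Step 2: Three invariants.} Primes now denote derivatives in $\tau$. Let $\chi(m)=m/(2\tau+m+\tau m)$, which is increasing in $m$. We claim that each $m=m_j$ satisfies
\begin{equation}\label{eq:inv}
\text{(i) }\ \tau m'\le m,\qquad\text{(ii) }\ \frac{m'}{1+m}\ge\chi(m),\qquad\text{(iii) }\ m'+2\tau m''\ge\frac{\tau(m')^2}{1+m}.
\end{equation}
For $j=1$ we have $m-\tau m'=\rho_1^{-2}-1$, $m'/(1+m)=1/(1+\tau)$ and $m''=0$. So all three hold.

Assume \eqref{eq:inv} for $m=m_j$. Write $\tilde m=\tilde m_j$, and put
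\[
q=\frac{\tau}{\tau+m},\qquad W=1+q+qm,\qquad \delta=1-\frac{\tau m'}{m}.
\]
Direct substitution gives
\begin{equation}\label{eq:ids}
\tilde m=qm=\tau(1-q),\qquad\chi(m)=\frac{1-q}{W},\qquad q^2(1+m)+(1-q)W=1+\tilde m .
\end{equation}
Using $\tau q'=q(1-q)\delta$ and $qm'=(1-q)(1-\delta)$, we also find
\begin{equation}\label{eq:ders}
\tilde m'=q^2m'+(1-q)^2,\qquad \tau\tilde m''=q^2\tau m''-2q(1-q)^2\delta^2 .
\end{equation}

For (i), these identities give $\tilde m-\tau\tilde m'=q^2(m-\tau m')\ge0$. Hence
\[
m_{j+1}-\tau m_{j+1}'=\rho_{j+1}^{-2}(1+\tilde m-\tau\tilde m')-1\ge0 .
\]

For (ii), the hypothesis and \eqref{eq:ids} give $\tilde m'\ge\chi(m)\,[q^2(1+m)+(1-q)W]=\chi(m)(1+\tilde m)$. Hence
\[
\frac{m_{j+1}'}{1+m_{j+1}}=\frac{\tilde m'}{1+\tilde m}\ge\chi(m_j)\ge\chi(m_{j+1}).
\]

For (iii), hypothesis (ii) gives $\tau m'/m\ge q(1+m)/W=1-1/W$. With (i), this shows $0\le\delta\le1/W$. So $4q\delta^2\le(1+q)^2/W^2\le(1+q)/W$, and therefore $1-4q\delta^2\ge qm/W=\tau(1-q)/W$. By \eqref{eq:ders} and hypothesis (iii),
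\begin{align*}
\tilde m'+2\tau\tilde m''&=q^2(m'+2\tau m'')+(1-q)^2(1-4q\delta^2)\\
&\ge\tau\left(\frac{(q^2m')^2}{q^2(1+m)}+\frac{(1-q)^4}{(1-q)W}\right)\ge\frac{\tau(\tilde m')^2}{1+\tilde m}.
\end{align*}
The last step is Cauchy--Schwarz together with \eqref{eq:ids}. Inequality (iii) is preserved when $1+\tilde m$ is multiplied by a positive constant, so it holds for $m_{j+1}$. This completes the induction.

\paragraph*{Step 3: Conclusion.} Let $m=m_n$, so that $k=1/(1+m)$. By \eqref{eq:logder}, $H=(1+m)/m'-\tau$. Hence $H'=-(1+m)m''/(m')^2$, and
\[
H-2\tau H'=\frac{(1+m)(m'+2\tau m'')-\tau(m')^2}{(m')^2}\ge0
\]
by (iii). This is \eqref{eq:half}.
\end{proof}

\section{Loss landscape of one-layer GLA}\label{app:gla}

\subsection{Proof of Corollary~\ref{cor:gla}}

\begin{proof}
Let $(\Pb,\bom)=(\Pb_\mu,\bom_\mu)$ be the global minimizer of $\Lc$, and let $\tau=T(\mu)$. In the notation of Appendix~\ref{app:drift}, $\E[\beta_{n+1}\mid Y_1,\dots,Y_n]=\sum_j\omega_jY_j$.

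Let $v_j=\operatorname{Var}(\beta_j\mid Y_1,\dots,Y_{j-1})\in(0,1]$ and $K_j=v_j/(v_j+\tau)$. The filtered means $\hat\beta_j=\E[\beta_j\mid Y_1,\dots,Y_j]$ satisfy
\[
\hat\beta_1=K_1Y_1,\qquad \hat\beta_{j+1}=(1-K_{j+1})\rho_j\hat\beta_j+K_{j+1}Y_{j+1},
\]
and $\sum_j\omega_jY_j=\rho_n\hat\beta_n$. So all $\omega_j$ are positive. The filtered variance is $\tau K_j\le1$, which gives $v_{j+1}=1-\rho_j^2+\rho_j^2\tau K_j\ge\tau K_j$. Hence, for $j<n$,
\[
\frac{\omega_j}{\omega_{j+1}}=\frac{\rho_jK_j(1-K_{j+1})}{K_{j+1}}=\frac{\rho_j\tau K_j}{v_{j+1}}\in(0,\rho_j].
\]
Choose $g_{j+1}=\omega_j/\omega_{j+1}$ for $j<n$, and $g_{n+1}=1$, $\Pb_k=\Id$, $\Pb_q=\omega_n\Pb$. By \eqref{eq:map}, these parameters realize a rescaling of $(\Pb,\bom)$, so $\min\Lc_{\tt GLA}=\min\Lc$. By Theorem~\ref{thm:drift}, every global minimizer of $\Lc_{\tt GLA}$ realizes such a rescaling. The ratios $\omega_j/\omega_{j+1}$ then determine $g_2,\dots,g_n$.
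\end{proof}

\subsection{Proof of Theorem~\ref{thm:bad}}

\begin{proof}
With $\rho=\sqrt{1-\eps}$ and $n=N+1$, the task model is
\[
\Rb=\begin{bmatrix}\one\one^\top&\rho\one\\ \rho\one^\top&1\end{bmatrix},\qquad \rb=\begin{bmatrix}\rho\one\\1\end{bmatrix}.
\]
It is \eqref{eq:drift} with $\rho_N=\rho$ and all other $\rho_j$ equal to $1$.

\textbf{T1.} Solving a $2\times2$ system gives
\begin{equation}\label{eq:weights}
(\Rb+\tau\Id)^{-1}\rb=\frac{1}{(N+\tau)(1+\tau)-\rho^2N}\begin{bmatrix}\rho\tau\one\\ \eps N+\tau\end{bmatrix}.
\end{equation}
Call this vector $\bom$. Its entries are positive and those of $\Rb$ are at most $1$. Therefore
\[
H(\tau)=\hat\mu(\bom)\le\frac{(\one^\top\bom)^2}{\omega_n^2}\le\Big(1+\frac\tau\eps\Big)^2 .
\]

Let $\mu_0=4\eps^{-4}$. We have $\alpha_1=1+1/\eps\le\eps^{-4}$ and $\alpha_2\ge d\ge25\eps^{-9}$. Keeping only the first term in the denominator of $T$ in \eqref{eq:TH} gives
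\[
T(\mu_0)\le\alpha_1+\frac{(\alpha_1+\mu_0)^2}{\eps\,\alpha_2}\le2+\frac1\eps .
\]
So $F(\mu_0)\le(1+\eps)^4\eps^{-4}<\mu_0$, whereas $F(0)>0$. The function $F(\mu)-\mu$ has finitely many zeros, so it changes sign from positive to negative at some $\mu\in(0,\mu_0)$. By Theorem~\ref{thm:stat}, $(\Pb_\mu,\bom_\mu)$ is a local minimum of $\Lc$.

Since $\Cb\succeq0$, we have $(\rb^\top\bom_\mu)^2\le\bom_\mu^\top\Rb\bom_\mu=\mu\|\bom_\mu\|^2$. By \eqref{eq:bestu},
\[
1-\Lc(\Pb_\mu,\bom_\mu)\le\mu f(\mu)=\sum_i\frac{s_i\,\mu}{\alpha_i+\mu}\le\eps+\frac{\mu_0}{d}\le2\eps .
\]

By \eqref{eq:weights}, the entries of $\bom_\mu$ satisfy $0<\omega_1=\dots=\omega_N<\omega_n$. Take $g_n=\omega_1/\omega_n$, set all other gates to $1$, and let $\Pb_k=\Id$ and $\Pb_q=\omega_n\Pb_\mu$. The continuous map \eqref{eq:map} sends these parameters to a rescaling of $(\Pb_\mu,\bom_\mu)$. They are therefore a local minimum of $\Lc_{\tt GLA}$ with the same risk.

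\textbf{T2.} For $\bom=\one$ we have $\rb^\top\one=\rho N+1$ and $\mu_N:=\hat\mu(\one)=(N^2+2\rho N+1)/(N+1)$. As $N\to\infty$, $\mu_N\to\infty$ and $\mu_Nf(\mu_N)\to\tr(\bSi)=1$. By \eqref{eq:bestu},
\[
\min_{\Pb}\Lc(\Pb,\one)=1-\frac{(\rho N+1)^2}{N^2+2\rho N+1}\,\mu_Nf(\mu_N)\longrightarrow1-\rho^2=\eps .\qedhere
\]
\end{proof}

\end{document}
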